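\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\title{Analysis of on-line learning when a moving teacher\\
is indistinguishable from a noisy true teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A machine that learns on-line at a constant rate keeps moving around a noisy
true teacher. We compare the whole sequence of answers of such a moving
teacher with a sequence of true answers. The moving teacher answers each input
before it sees the true label, and the student sees the answers but not the
labels. Let the true teacher be a conditional exponential family, such as a
logistic or softmax perceptron, with weight vector $A$ and known features of
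diameter at most one. We construct a moving teacher with an exactly Gaussian
steady state in which its answers have exactly the joint law of true answers.
This is an analogue of Burke's theorem for queues. When it starts with no
knowledge of $A$, the Kullback--Leibler divergence of $T$ answers from $T$ true
answers is at most $0.53\|A\|^2\ln(4T)$, in any dimension and for adaptively
chosen inputs. In contrast, in high dimension every forecaster can be forced to
accumulate a divergence of order $\sqrt T$. For independent, identically
distributed inputs and an analytic network with bounded weights, bounded inputs
and finitely many labels, the divergence of the entire infinite sequence can be
made finite, and it tends to zero with the length of a warm-up. For binary
teachers with a logit of H\"older smoothness $s$ and uniform inputs on
$[0,1]^d$, this is possible if and only if $s>d/2$.
\end{abstract}

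%**********************************************************
\section{Introduction}
%**********************************************************
A learning machine is shown inputs together with the answers of a teacher, and
tries to find the rule behind them. In on-line learning each example causes one
update and is then thrown away. If the answers are noisy and the learning rate
is constant, the machine never settles. It keeps moving around the teacher at a
positive distance.

Miyoshi and Okada \cite{MO} let such a machine act as a teacher in its turn.
Their true teacher, moving teacher and student are noisy linear perceptrons,
and the student sees only the answers of the moving teacher. They found, in the
thermodynamic limit, that a gradient student can generalize better than the
moving teacher. In a nonlinear version the advantage was only temporary
\cite{UMO}. Related effects, with teachers that have stopped learning, are now
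studied as weak-to-strong generalization; see \cite{WCMM}. These works
calculate the error of particular students.

Behind them lies a question about all students at once. What is lost by
listening to the moving teacher instead of the true one? Nothing is lost if its
sequence of answers has the law of a sequence of true answers. This looks
impossible. The weights of the moving teacher are wrong at every step, and it
cannot replay old examples, because it must answer a new input before it sees
the label. The usual bound on the divergence between the two sequences is the
sum of the errors of the individual forecasts. Over $T$ steps this sum grows
like $\ln T$ in regular parametric models \cite{Rissanen}, and it can be of
order $\sqrt T$ in high dimension.

In this paper we show that these errors can be made to cancel. The moving
teacher is required to answer before the label arrives, and the labels are
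hidden from the student. The results are as follows.
\begin{itemize}
\item In the model of \cite{MO} with unit inputs and one particular level of
output noise, the steady answers are exactly distributed as true answers
(Theorem~\ref{th:linear}).
\item The main result gives a moving teacher with this property for every
conditional exponential family with bounded features. From an uninformed start
its divergence is $O(\|A\|^2\ln T)$, whatever the dimension, the label set and
the inputs (Theorem~\ref{th:main}). This is optimal up to the logarithm, and
exponentially smaller than the worst-case error of forecasting
(Theorem~\ref{th:lower}).
\item For a logistic true teacher, a single perceptron with a suitable output
noise and learning rate $\eta\le1$ has the same steady property up to an error
$3e^{-\pi^2/2\eta}$ per step (Theorem~\ref{th:single}).
\item With independent, identically distributed inputs, bounded analytic
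networks with finitely many labels can be imitated forever at a finite total
divergence, which a warm-up makes arbitrarily small. For H\"older logits and
uniform inputs the threshold for this is $s=d/2$, and below it the optimal
divergence is $T^{1-2s/d}$ up to logarithms (Theorems~\ref{th:forever} and
\ref{th:holder}).
\end{itemize}

Several lines of earlier work are close. Herding \cite{Welling} and gradient
equilibrium \cite{AJT} use the telescoping of additive updates to match chosen
moments of the answers and the labels. Babichev and Bach \cite{BB} use
stationarity in a similar way for averaged predictions. Outcome
indistinguishability \cite{DKRRY} asks that simulated labels pass a given class
of tests. Its on-line form, developed for general outcomes by Farina and
Perdomo \cite{FP}, controls additive tests in a kernel class with a gap
$O(\sqrt T)$ and allows adversarial labels. We need a stochastic true teacher,
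but we control every test of the whole sequence, including tests that know $A$.
Sample amplification \cite{AGSV} shows that data can be imitated where learning
is impossible, but there the generator works in batch and chooses its own
points. Steady states of stochastic gradient methods are known to become
Gaussian, under suitable conditions, as the learning rate tends to zero
\cite{CMM}. Ours is exactly Gaussian at a fixed rate.

Two ideas are borrowed. The balance condition of Section~\ref{sec:balance} is
modeled on Burke's theorem and on quasi-reversible queues \cite{Burke,Kelly}.
The device that lets the answer precede the label is the multigamma coupler of
Murdoch and Green \cite{MG}, a form of coupling from the past \cite{PW}.

%**********************************************************
\section{Model}
%**********************************************************
A true teacher is a conditional law $p(dy|x)$ of a label $y$ given an input
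$x$. Inputs and labels lie in standard Borel spaces. Each time step
$m=1,2,\ldots$ has three parts.
\begin{enumerate}
\item The student chooses $x^m$, using the earlier pairs $(x^k,b^k)$ and its own
random numbers. Independent random inputs are a special case.
\item The moving teacher gives an answer $b^m$.
\item The true teacher draws a fresh label $y^m\sim p(\cdot|x^m)$. Only the
moving teacher sees it, and it updates its state.
\end{enumerate}
The \emph{transcript} is $(x^m,b^m)_{m\le T}$. Let $Q_T$ be its law, and let
$P_T$ be its law when the same student is answered by the true teacher. We
study the Kullback--Leibler divergence
\begin{equation}
D_T=\KL(Q_T\|P_T).
\end{equation}
It is a total over all $T$ steps, and $\sup_TD_T$ is the divergence between the
infinite transcripts. By Pinsker's inequality, the total variation distance
satisfies $\TV(Q_T,P_T)\le\sqrt{D_T/2}$. We freely use the chain rule, joint
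convexity and the data processing inequality for $\KL$, together with
\begin{equation}
\KL\bigl(\cN(A_0,vI)\,\|\,\cN(A,vI)\bigr)=\frac{\|A-A_0\|^2}{2v}.
\label{eq:gauss}
\end{equation}
Throughout, $A_0$ is the initial guess of the moving teacher, for example
$A_0=0$. A prime denotes the value after an update.

\paragraph{Linear teachers.}
In the model of \cite{MO}, with inputs normalized to $\|x\|=1$,
\begin{equation}
y=A\cdot x+n_A,\qquad b=B\cdot x+n_B,\qquad B'=B+\eta(y-b)x.
\label{eq:linear}
\end{equation}
The noises are independent centered Gaussians with variances $\sigma_A^2>0$ and
$\sigma_B^2$. Note that the update subtracts the very answer, noise included,
that the student has received. Everything below rests on this feature.

\paragraph{Nonlinear true teachers.}
Let $\mu_x$ be a known probability measure on the labels, and let
$\phi(x,y)\in\R^N$ be a known feature vector. We consider
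\begin{equation}
p_A(dy|x)=\frac{e^{A\cdot\phi(x,y)}}{Z_A(x)}\,\mu_x(dy),\qquad
\|\phi(x,y)-\phi(x,\tilde y)\|\le1\ \ \text{for all }x,y,\tilde y,
\label{eq:family}
\end{equation}
where $Z_A(x)$ is the normalizing constant. This includes softmax perceptrons
and kernel machines. For labels in $\{0,1\}$ we write $p(1|x)=\Lambda(f(x))$,
where $\Lambda(z)=1/(1+e^{-z})$, and call $f$ the logit. The \emph{logistic
perceptron} has $\|x\|=1$, uniform $\mu_x$ and $\phi(x,y)=yx$, so that
$f(x)=A\cdot x$.

If the label set is finite we also allow $N=\infty$, with $A$, $A_0$ and $\phi$
in $\ell^2$. Then $\cN(A,vI)$ is a product measure on sequences. Given the
student's random numbers, only countably many vectors $\phi$ can occur, so all
the series $B\cdot\phi$ below converge almost surely. By the Cameron--Martin
formula, the density of $\cN(A,vI)$ with respect to $\cN(0,vI)$ is still
$\exp(A\cdot B/v-\|A\|^2/2v)$, and Eq.~(\ref{eq:gauss}) still holds.

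\paragraph{The stack.}
We now define the moving teacher for Eq.~(\ref{eq:family}). Its learning rate
is $\eta=\ln4$. We omit the current input from the notation. For a weight
vector $B$ and a label $c$, put
\begin{equation}
\kappa(b,c)=e^{-\eta\|\phi(b)-\phi(c)\|^2/2},\qquad
K(db|B,c)=\frac{\kappa(b,c)\,p_B(db)}{\int\kappa(\tilde b,c)\,p_B(d\tilde b)}.
\end{equation}
Since $1/2\le\kappa\le1$, we have $K\ge p_B/2$. Hence
\begin{equation}
K(\cdot|B,c)=\tfrac12\,p_B+\tfrac12\,r(\cdot|B,c)
\label{eq:split}
\end{equation}
defines a probability law $r$.

The state of the \emph{stack} is a sequence of weight vectors $B_1,B_2,\ldots$,
called levels. Initially they are independent with law $\cN(A_0,\eta I)$. One
time step is as follows.
\begin{enumerate}
\item Draw an independent depth $G$ with $\Pr(G=g)=2^{-g}$, $g\ge1$.
\item Draw $b_G\sim p_{B_G}$, and then $b_j\sim r(\cdot|B_j,b_{j+1})$ for
$j=G-1,\ldots,1$. Answer $b=b_1$.
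\item Receive the label $y$, put $b_{G+1}=y$, and update
\begin{equation}
B_j'=B_j+\eta\bigl(\phi(b_{j+1})-\phi(b_j)\bigr),\qquad j=1,\ldots,G.
\label{eq:stack}
\end{equation}
\end{enumerate}
Thus level $G$ learns from the true teacher by the perceptron rule, and each
lower level learns from the level above it.

To sample $r$, propose $b\sim p_B$ and accept it with probability
$2\kappa(b,c)-1$. After a rejection, keep proposing and accept with probability
$\kappa(b,c)$. A step therefore needs, on average, two vector updates and at
most four samples from laws $p_B$. A level is created only when it is first
used. We shall see that at most $\log_2(4T)$ levels are created on average in
$T$ steps.

%**********************************************************
\section{Theory}
%**********************************************************
\subsection{Balance condition and the linear teacher}\label{sec:balance}
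Call a moving teacher \emph{balanced} at a law $\pi$ on its states if the
following holds for every input $x$. When the state has law $\pi$ and the label
is drawn independently from $p(\cdot|x)$, the new state and the answer are
independent, with laws $\pi$ and $p(\cdot|x)$.

\begin{lemma}\label{lem:balance}
If a moving teacher is balanced at $\pi$ and starts from $\pi$, then $Q_T=P_T$
for every student and every $T$. Its state after step $T$ has law $\pi$ and is
independent of the transcript. If it starts from $\pi_0$ instead, then
$D_T\le\KL(\pi_0\|\pi)$.
\end{lemma}

\begin{proof}
Condition on the student's random numbers. Suppose that, given the transcript
before step $m$, the state has law $\pi$. This transcript determines $x^m$. By
balance, $b^m$ has conditional law $p(\cdot|x^m)$, and given $b^m$ as well, the
new state has law $\pi$. Induction proves the first two claims. The transcript
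is obtained from the initial state by a fixed Markov kernel, so data processing
gives the last claim.
\end{proof}

\begin{theorem}\label{th:linear}
In Eq.~(\ref{eq:linear}), let $0<\eta\le1$ and
$\sigma_B^2=(1-\eta)\sigma_A^2$. Then the moving teacher is balanced at
$\cN(A,\eta\sigma_A^2I)$. If it starts from $\cN(0,\eta\sigma_A^2I)$, then
$D_T\le\|A\|^2/(2\eta\sigma_A^2)$ for every student and every $T$. For $\eta=1$,
no moving teacher has a smaller worst case over the ball $\|A\|\le R$.
\end{theorem}

\begin{proof}
Let $B\sim\cN(A,\eta\sigma_A^2I)$. The pair $(B',b)$ is Gaussian with mean
$(A,A\cdot x)$, and
\begin{align*}
\mathrm{Var}(b)&=\eta\sigma_A^2+\sigma_B^2=\sigma_A^2,\\
\mathrm{Cov}(B',b)&=\eta\sigma_A^2x-\eta\,\mathrm{Var}(b)\,x=0,\\
\mathrm{Cov}(B')&=\eta\sigma_A^2I-2\eta^2\sigma_A^2xx^{\top}
 +2\eta^2\sigma_A^2xx^{\top}=\eta\sigma_A^2I.
\end{align*}
This is balance, and the bound follows from Lemma~\ref{lem:balance} and
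Eq.~(\ref{eq:gauss}). For the last claim, fix $x^1$. The law $q$ of the first
answer does not depend on $A$. The mean of $D_1$ over $A=\pm Rx^1$ equals
$\KL(q\|\cN(0,\sigma_A^2))+R^2/(2\sigma_A^2)$, and $D_T\ge D_1$.
\end{proof}

\subsection{Steady state and divergence of the stack}
In this subsection $\pi_A=\cN(A,\eta I)$. We first obtain balance for a single
level that is allowed to look at the label before it answers.

\begin{lemma}\label{lem:exchange}
Let $B\sim\pi_A$ and $c\sim p_A$ be independent. Draw $b\sim K(\cdot|B,c)$ and
put $B'=B+\eta(\phi(c)-\phi(b))$. Then $(B',b)$ has the same law as $(B,c)$.
\end{lemma}

\begin{proof}
Put $U=B+\eta\phi(c)$. Given $c$, its law is $\cN(A+\eta\phi(c),\eta I)$. The
density of $(U,c)$ with respect to $\cN(0,\eta I)\otimes\mu$ is therefore
\begin{multline*}
\exp\Bigl(\frac{(A+\eta\phi(c))\cdot U}{\eta}
 -\frac{\|A+\eta\phi(c)\|^2}{2\eta}\Bigr)\frac{e^{A\cdot\phi(c)}}{Z_A}\\
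=\frac1{Z_A}\exp\Bigl(\frac{A\cdot U}{\eta}-\frac{\|A\|^2}{2\eta}\Bigr)
 \exp\Bigl(\phi(c)\cdot U-\frac\eta2\|\phi(c)\|^2\Bigr).
\end{multline*}
So the conditional law of $c$ given $U$, written in the variable $b$, is
proportional to $\exp(\phi(b)\cdot U-\eta\|\phi(b)\|^2/2)\,\mu(db)$. It does not
involve $A$. Substituting $U=B+\eta\phi(c)$ shows that this law is
$K(\cdot|B,c)$. Hence $(U,b)$ has the law of $(U,c)$. Consequently
$(B',b)=(U-\eta\phi(b),b)$ has the law of $(U-\eta\phi(c),c)=(B,c)$.
\end{proof}

By Eq.~(\ref{eq:split}), such a level can ignore its label half of the time. In
a long chain, some level will ignore its label, and then the final answer does
not depend on the true one. This is the idea of the stack.

\begin{theorem}\label{th:main}
For the stack, the following hold for every student, every $T$ and every $A$.
\begin{enumerate}
\item[(a)] If the true teacher is $p_A$, the stack is balanced at the law under
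which the levels are independent with law $\cN(A,\eta I)$. In this steady state
$Q_T=P_T$.
\item[(b)] If the true teacher is $p_A$ and the stack starts from the guess
$A_0$, then
\begin{equation}
D_T\le0.53\,\|A-A_0\|^2\ln(4T).
\label{eq:main}
\end{equation}
\item[(c)] Suppose instead that the true teacher is
$p(dy|x)\propto e^{\rho(x,y)}p_A(dy|x)$, where
$|\rho(x,y)-\rho(x,\tilde y)|\le\varepsilon$ for all $x,y,\tilde y$. Then, from
the same start,
\begin{equation}
D_T\le1.06\,\|A-A_0\|^2\ln(4T)+T\varepsilon^2/2.
\label{eq:miss}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the input. Let $\Gamma$ be the product law of the levels, each with law
$\pi_A$, and of one label with law $p_A$. We must show that one step of the
stack maps $\Gamma$ to $\Gamma$, with the answer taking the place of the label.

Fix $n$ and consider an auxiliary chain started from $\Gamma$. Call its initial
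label $c_{n+1}$. For $j=n,\ldots,1$, toss a fair coin. Draw $c_j$ from $p_{B_j}$
on heads and from $r(\cdot|B_j,c_{j+1})$ on tails. Then add
$\eta(\phi(c_{j+1})-\phi(c_j))$ to $B_j$. By Eq.~(\ref{eq:split}) and
Lemma~\ref{lem:exchange}, after each stage the levels and the current label
$c_j$ have joint law $\Gamma$. In particular the output of the chain has law
$\Gamma$.

For $g\le n$, condition on the event that $g$ is the smallest index whose coin
is heads. This event has probability $2^{-g}$ and is independent of the coins
above $g$. Thus, just before stage $g$, the levels and $c_{g+1}$ still have law
$\Gamma$. The remaining stages are exactly a step of the stack with depth $g$
and label $c_{g+1}$. The output laws of the chain and of the stack are
therefore mixtures that share components of total weight $1-2^{-n}$. So the
output law of the stack is within $2^{-n}$ of $\Gamma$ in total variation.
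Since $n$ is arbitrary, it equals $\Gamma$. Lemma~\ref{lem:balance} now gives
$Q_T=P_T$.

(b) Let $L$ be the largest of the first $T$ depths. Write
$\lceil\log_2T\rceil=\log_2T+\delta$ with $0\le\delta<1$. Then
\[
\E L=\sum_{j\ge0}\Pr(L>j)\le\sum_{j\ge0}\min(1,T2^{-j})
=\log_2T+\delta+2^{1-\delta}\le\log_2(4T).
\]
Compare the actual stack with one started in the steady state, whose transcript
has law $P_T$ by (a). The depths have the same law in both systems. Given the
depths, both transcripts are obtained by the same kernel from the initial
values of $B_1,\ldots,B_L$. Hence
\[
D_T\le\E L\cdot\frac{\|A-A_0\|^2}{2\eta}
\le\frac{\|A-A_0\|^2\ln(4T)}{4(\ln2)^2},
\]
which implies Eq.~(\ref{eq:main}).

(c) For a fixed input let $\psi(t)=\ln\int e^{t\rho}\,dp_A$. Its second
derivative is a variance of $\rho$, so $0\le\psi''\le\varepsilon^2/4$. Therefore
\[
\KL(p\|p_A)=\psi'(1)-\psi(1)\le\frac{\varepsilon^2}{8},\qquad
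\int\frac{dp_A}{dp}\,dp_A=e^{\psi(1)+\psi(-1)}\le e^{\varepsilon^2/4}.
\]
Let $P^A_T$ be the law of the transcript when $p_A$ answers. Compare the actual
stack with a steady stack that receives labels from $p_A$. Now the $T$ label
kernels differ as well as the initial values. The chain rule and data
processing give
\[
\KL(Q_T\|P_T^A)\le0.53\,\|A-A_0\|^2\ln(4T)+T\varepsilon^2/8 .
\]
Put $F=\ln(dP^A_T/dP_T)$, a bounded function. Conditioning step by step gives
$\E_{P^A_T}e^F\le e^{T\varepsilon^2/4}$. The variational inequality
$\E_QF\le\KL(Q\|P)+\ln\E_Pe^F$ then yields
\[
D_T=\KL(Q_T\|P^A_T)+\E_{Q_T}F\le2\,\KL(Q_T\|P^A_T)+T\varepsilon^2/4.
\qedhere
\]
\end{proof}

\subsection{A single perceptron}
Let the true teacher be a logistic perceptron. Consider a moving teacher with
one weight vector, a learning rate $0<\eta\le1$ and the ordinary perceptron
rule
\begin{equation}
B'=B+\eta(y-b)x,\qquad y,b\in\{0,1\}.
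\label{eq:perceptron}
\end{equation}
It answers $b=1$ with probability $q(B\cdot x)$, where
\begin{equation}
q(h)=\sum_{k\ge1}(-1)^{k-1}e^{kh-k^2\eta/2}\quad(h\le0),\qquad
q(h)=1-q(-h)\quad(h>0).
\label{eq:q}
\end{equation}
The terms of the series decrease in size, so $0\le q\le1$. The function $q$ is a
term-by-term Gaussian deconvolution of $\Lambda$. An exact deconvolution does
not exist \cite{Stefanski}.

\begin{theorem}\label{th:single}
If this moving teacher starts from $\cN(A_0,\eta I)$, then for every student and
every $T$,
\[
\TV(Q_T,P_T)\le\frac{\|A-A_0\|}{2\sqrt\eta}+3Te^{-\pi^2/2\eta}.
\]
Conversely, let $B\sim\cN(A,\eta I)$ and $A\cdot x=0$. However $b$ is chosen
before $y$, the law of $B'$ in Eq.~(\ref{eq:perceptron}) is at total variation
distance at least $\frac12e^{-\pi^2/2\eta}$ from $\cN(A,\eta I)$.
\end{theorem}

\begin{proof}
Put $w(h)=e^{-h^2/2\eta}$. Equation~(\ref{eq:q}) says that $w(h)q(h)$ equals
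$-\sum_{k\le-1}(-1)^kw(h+k\eta)$ for $h\le0$, and
$\sum_{k\ge0}(-1)^kw(h+k\eta)$ for $h>0$. Hence
\[
\Delta(h)=w(h)q(h)+w(h+\eta)q(h+\eta)-w(h)
\]
vanishes outside $(-\eta,0]$. On that interval it equals
$-\sum_{k\in\mathbb Z}(-1)^kw(h+k\eta)$. Poisson summation gives
\[
|\Delta|\le\sqrt{2\pi/\eta}\;\epsilon,\qquad
\epsilon=\sum_{k\in\mathbb Z,\ k\ \mathrm{odd}}e^{-\pi^2k^2/2\eta}
\le3e^{-\pi^2/2\eta}.
\]

Let $B\sim\cN(A,\eta I)$ and $a=A\cdot x$. The part of $B$ orthogonal to $x$ is
independent of $B\cdot x$ and is not changed. The density of $B\cdot x$ is
$u(h)w(h)$, where $u(h)=e^{ah/\eta-a^2/2\eta}/\sqrt{2\pi\eta}$. Sum over the two
values of $y$ and use $u(h+\eta)\Lambda(-a)=u(h)\Lambda(a)$. The joint density
of $B'\cdot x=h$ and $b$ is then
\[
\begin{cases}
\Lambda(a)\,u(h)\,[w(h)+\Delta(h)], & b=1,\\
\Lambda(-a)\,u(h)\,[w(h)-\Delta(h-\eta)], & b=0.
\end{cases}
\]
Without the terms in $\Delta$, this is the balanced law. We have
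$\Lambda(a)e^{ah/\eta}\le1$ on $(-\eta,0]$ and $\Lambda(-a)e^{ah/\eta}\le1$ on
$(0,\eta]$. So each term in $\Delta$ has $L^1$ norm at most $\epsilon$, and
balance fails by at most $\epsilon$ in total variation. The induction in
Lemma~\ref{lem:balance} therefore gives $\TV(Q_T,P_T)\le T\epsilon$ when
$A_0=A$. Changing the initial law adds at most $\|A-A_0\|/(2\sqrt\eta)$, by
Pinsker's inequality.

For the converse, $y$ is a fair bit independent of $(B,b)$, and changing $y$
reverses the sign of $\cos(\pi B'\cdot x/\eta)$. This function thus has mean
zero. Under $\cN(A,\eta I)$ its mean is $e^{-\pi^2/2\eta}$.
\end{proof}

\subsection{Lower bounds}
For a binary true teacher with logit $f$ we have
$p(b|x)=e^{(b-1/2)f(x)}/(2\cosh(f(x)/2))$. Let $P^0_T$ be the law of the
transcript when the answers are fair bits. Then
$D_T=\KL(Q_T\|P^0_T)+\E_{Q_T}\ln(dP^0_T/dP_T)$. The first term is nonnegative,
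and $\ln\cosh(z/2)\ge z^2/9$ for $|z|\le1$. So if $|f|\le1$ at the inputs,
\begin{equation}
D_T\ge\sum_{m\le T}\E_{Q_T}\Bigl[\frac{f(x^m)^2}{9}
 -\Bigl(b^m-\frac12\Bigr)f(x^m)\Bigr].
\label{eq:lower}
\end{equation}
Part (a) below shows that Eq.~(\ref{eq:main}) is optimal up to the logarithm.
Part (b) is a standard two-point argument, included for comparison.

\begin{theorem}\label{th:lower}
Let the true teacher be a logistic perceptron.
\begin{enumerate}
\item[(a)] Let $N\ge T\ge R^2$. There is a sequence of inputs on which every
moving teacher has $D_T\ge R^2/9$ for some $A$ with $\|A\|=R$.
\item[(b)] Let $T=N^2$. There is a sequence of inputs with the following
property. If laws $q^m$ are computed, possibly with randomization, from $x^m$
and the earlier true examples, then for some $A$ with $\|A\|=1$,
\[
\sum_{m\le T}\E\,\KL\bigl(q^m\,\|\,p_A(\cdot|x^m)\bigr)\ge\sqrt T/20 .
\]
The same holds with the arguments of $\KL$ exchanged.
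\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_i$ be the coordinate vectors.

(a) Take $x^m=e_m$. Let the first $T$ coordinates of $A$ be $\pm R/\sqrt T$ with
independent fair signs, and let the others be zero. Then $b^m$ is independent
of the sign of $A_m$. Averaging Eq.~(\ref{eq:lower}) over the signs gives
$R^2/9$.

(b) Present each $e_i$ exactly $N$ times. Let $A_i=\pm a$ with independent fair
signs, where $a=N^{-1/2}$. Consider a step with input $e_i$, and condition on
the other signs. The two laws of the earlier labels have divergence at most
$Na\tanh(a/2)\le1/2$, so they share mass at least $1/2$. The two values of
$p_A(1|e_i)$ differ by $\tanh(a/2)\ge0.46a$. The mean squared error of $q^m(1)$
is thus at least $(0.23a)^2/2$. By Pinsker's inequality, the mean divergence in
either direction is at least $(0.23a)^2\ge1/(20N)$. Now sum over the $N^2$
steps.
\end{proof}

\subsection{True teachers with other structures}
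Because Theorem~\ref{th:main} does not depend on the dimension, it applies to
true teachers that are not perceptrons. We treat two classes. The moving
teacher knows the class, but not its member. In this subsection $C$ and $c$ are
positive constants that depend only on the class and the input law.

An \emph{analytic class} has a finite label set and
$p_\theta(y|x)\propto e^{f(\theta,x,y)}$. The parameter $\theta$ lies in a
compact box $\Theta$, the input lies in a compact set $X\subset\R^d$, and $f$ is
real analytic in $(\theta,x)$ near $\Theta\times X$. Examples are committee
machines and deep networks with $\tanh$ units and a softmax output. The
parameter need not be identifiable.

The \emph{H\"older class} $\cF_s$, $s>0$, consists of binary teachers on
$[0,1]^d$. Put $\ell=\lceil s\rceil-1$. The logit and its partial derivatives up
to order $\ell$ are bounded by one, and those of order $\ell$ are
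$(s-\ell)$-H\"older with constant one.

We need features for $\cF_s$. Let $V_j$ be the space of functions that are
polynomials of degree at most $\ell$ on each of the $2^{jd}$ dyadic cubes. Let
$\Pi_j$ be the $L^2$ projection onto $V_j$, with $\Pi_{-1}=0$. Rescaling one
orthonormal polynomial basis to each cube gives an orthonormal basis of $V_j$.
The vector $\psi_j(x)$ of its values satisfies $\|\psi_j(x)\|\le C2^{jd/2}$. The
projections are uniformly bounded on $L^\infty$, so Taylor's theorem gives
$\|f-\Pi_jf\|_\infty\le C2^{-js}$ for $f\in\cF_s$. Let $\alpha_j(f)$ be the
coordinate vector of $(\Pi_j-\Pi_{j-1})f$. Put $w_j=C_0(j+1)2^{jd/2}$ and
\[
\phi(x,y)=y\,\bigl(\psi_j(x)/w_j\bigr)_{j\ge0},\qquad A_j(f)=w_j\alpha_j(f).
\]
We choose $C_0$ so that $\|\phi\|\le1$. The weight vector with blocks
$A_0(f),\ldots,A_J(f)$, followed by zeros, has logit $\Pi_Jf$. For
$f,\tilde f\in\cF_s$,
\begin{equation}
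\|A_j(f)-A_j(\tilde f)\|
\le C(j+1)2^{jd/2}\min\bigl(2^{-js},\|f-\tilde f\|_{L^2}\bigr).
\label{eq:blocks}
\end{equation}

When the inputs are independent with a common law $\nu$, a \emph{warm-up} of
length $n$ means that the moving teacher receives $n$ additional true examples
before its first answer.

\begin{theorem}\label{th:forever}
Let the inputs be independent with law $\nu$. Consider either an analytic class
with any $\nu$ on $X$, or $\cF_s$ with $s>d/2$ and uniform $\nu$. There are
$C,\gamma>0$ such that, for every $n\ge0$, a moving teacher with a warm-up of
length $n$ achieves
\[
\sup_TD_T\le C(n+1)^{-\gamma}
\]
for every true teacher in the class.
\end{theorem}

\begin{proof}
Write $\|p-\tilde p\|_\nu^2=\sum_y\int(p(y|x)-\tilde p(y|x))^2\,\nu(dx)$. In both
classes all probabilities are bounded away from zero, so log-odds are Lipschitz
functions of the probabilities.

\emph{Step 1: representation.} We write the class, on the support of $\nu$, in
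the form (\ref{eq:family}) so that for some $0<\beta\le1$ any two members
satisfy
\begin{equation}
\|A-\tilde A\|\le C\|p_A-p_{\tilde A}\|_\nu^{\beta}.
\label{eq:stable}
\end{equation}

For $\cF_s$, take $A=(A_j(f))_{j\ge0}$. By Eq.~(\ref{eq:blocks}) with
$\tilde f=0$ it lies in $\ell^2$, and its logit is $f$. Choose $\beta$ with
$(1-\beta)s>d/2$. The minimum in Eq.~(\ref{eq:blocks}) is at most
$2^{-j(1-\beta)s}\|f-\tilde f\|_{L^2}^\beta$. Summing over $j$ gives
Eq.~(\ref{eq:stable}).

For an analytic class, compactness gives a bounded complex neighborhood
$\Omega$ of $\Theta$ to which all functions $f(\cdot,x,y)$ extend
holomorphically, with a common bound. Regard the square integrable holomorphic
functions on $\Omega$ as a real separable Hilbert space. By Cauchy's estimates,
the functional $g\mapsto\mathrm{Re}\,g(\theta)$ is represented by a vector
$E_\theta$ that is real analytic in $\theta$ near $\Theta$. Fix a label $y_0$ and
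put
\[
\phi(x,y)=c_0\bigl(f(\cdot,x,y)-f(\cdot,x,y_0)\bigr),
\]
with $c_0>0$ so small that $\|\phi\|\le1/2$. Let $A_\theta$ be the projection of
$E_\theta/c_0$ onto the closed span of the vectors $\phi(x,y)$ with
$x\in\mathrm{supp}\,\nu$. With uniform $\mu_x$, we have $p_\theta=p_{A_\theta}$
on the support of $\nu$. The functions
\[
u(\theta,\tilde\theta)=\|A_\theta-A_{\tilde\theta}\|^2,\qquad
v(\theta,\tilde\theta)=\sum_y\int
 \bigl((A_\theta-A_{\tilde\theta})\cdot\phi(x,y)\bigr)^2\nu(dx)
\]
are real analytic near $\Theta\times\Theta$. If $v=0$, continuity in $x$ shows
that $A_\theta-A_{\tilde\theta}$ is orthogonal to the span in which it lies, so
$u=0$.

We use the \L ojasiewicz inequality in the following form
\cite[Theorem~6.4]{BM}. If $u$ and $v$ are real analytic near a compact box, and
$u$ vanishes at every zero of $v$ in the box, then $|u|\le C|v|^\beta$ on the box
for some $C,\beta>0$. Since $v$ is bounded, we may take $\beta\le1$. Finally
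$v\le C\|p_\theta-p_{\tilde\theta}\|_\nu^2$, because
$A_\theta\cdot\phi(x,y)$ is a log-odds. This proves Eq.~(\ref{eq:stable}).

\emph{Step 2: estimation.} For some $\lambda>0$ and all $0<\delta\le1$, the class
contains a $\delta$-net in the supremum norm with at most
$\exp(C\delta^{-\lambda})$ members. For analytic classes this follows from the
Lipschitz dependence on $\theta$. For $\cF_s$ it follows by rounding the
coefficients of $\Pi_jf$ with $2^{-js}$ of order $\delta$.

Given $t\ge1$ true examples, let $\hat p$ minimize over the net the empirical
mean of the loss $\sum_z(\hat p(z|x)-\mathbf 1\{z=y\})^2$. This loss lies in
$[0,2]$, and its expectation exceeds that of $p$ by $\|\hat p-p\|_\nu^2$.
Hoeffding's inequality and a union bound give
\[
\E\|\hat p-p\|_\nu^2\le C\delta^2+C\sqrt{\delta^{-\lambda}/t}.
\]
Take $\delta=t^{-1/(\lambda+4)}$, and let $\hat A_t$ represent $\hat p$. Let
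$\hat A_0$ represent any fixed member of the class. By Eq.~(\ref{eq:stable}) and
Jensen's inequality, there is $\gamma>0$ such that
\[
\E\|\hat A_t-A\|^2\le C(t+1)^{-2\gamma}\qquad(t\ge0).
\]

\emph{Step 3: the moving teacher.} Run the stack with one change. A level that
is first used at step $m$ is created from $\cN(\hat A_{n+m-1},\eta I)$, using all
true examples seen so far. If it were created from $\cN(A,\eta I)$ instead, we
would have the steady stack, whose transcript has law $P_T$. The complete
histories of these two systems differ only in the kernels that create levels.
By the chain rule, $D_T$ is at most the expected sum of
$\|\hat A_{n+m-1}-A\|^2/(2\eta)$ over all creations.

Level $j$ is first used at step $m$ with probability $z_j(1-z_j)^{m-1}$, where
$z_j=2^{1-j}$. Moreover,
\[
\sum_{j\ge1}z_j(1-z_j)^{m-1}
\le\sum_{j\ge1}2\int_{z_j/2}^{z_j}(1-z)^{m-1}dz=\frac2m .
\]
The true examples are independent of the depths. Therefore, for every $T$,
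\[
D_T\le C\sum_{m\ge1}\frac{(n+m)^{-2\gamma}}{m}
\le C(n+1)^{-\gamma}\sum_{m\ge1}m^{-1-\gamma}.
\qedhere
\]
\end{proof}

\begin{theorem}\label{th:holder}
Let $s\le d/2$.
\begin{enumerate}
\item[(a)] The stack with the above features, zero initial guess and no warm-up
has $D_T\le CT^{1-2s/d}\ln^4(4T)$ for every true teacher in $\cF_s$, every
student and every $T$.
\item[(b)] Let the inputs be independent and uniform. For every $n$, every $T$
and every moving teacher with a warm-up of length $n$, some true teacher in
$\cF_s$ has $D_T\ge cT(n+T)^{-2s/d}$.
\end{enumerate}
In particular, the worst case of $\sup_TD_T$ does not tend to zero as
$n\to\infty$.
\end{theorem}

\begin{proof}
(a) Choose $J$ with $T\le2^{Jd}<2^dT$. Let $A$ have the blocks $A_j(f)$ for
$j\le J$ and zeros afterwards. By Eq.~(\ref{eq:blocks}),
$\|A\|^2\le C(J+1)^3T^{1-2s/d}$. Apply Eq.~(\ref{eq:miss}) with
$\rho(x,y)=y\,(f-\Pi_Jf)(x)$ and $\varepsilon=CT^{-s/d}$.

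(b) Fix a smooth function $\chi$ with compact support in $(0,1)^d$ and
$\max|\chi|=1$. Put $c_\chi=\int\chi^2$. Let $k$ be the least integer such that
$M=k^d\ge9(n+T)/(2c_\chi)$. For independent fair signs $\tau_i$, indexed by
$i\in\{0,\ldots,k-1\}^d$, put
\[
f(x)=a\sum_i\tau_i\,\chi(kx-i),\qquad a=c_1k^{-s}.
\]
If $c_1$ is small, depending only on $\chi$, $s$ and $d$, then $f\in\cF_s$. Also
$\E f(x^m)^2=c_\chi a^2$.

Condition on $x^m$, lying in cube $i$, and on the signs other than $\tau_i$.
Changing $\tau_i$ changes the law of one true example by at most $a/(2M)$ in
total variation. Fewer than $n+T$ examples have been seen, so the mean of $b^m$
changes by at most $(n+T)a/(2M)$. Averaging over $\tau_i$ gives
\[
\E\Bigl[\Bigl(b^m-\frac12\Bigr)f(x^m)\Bigr]\le\frac{(n+T)a^2}{4M}
\le\frac{c_\chi a^2}{18}.
\]
By Eq.~(\ref{eq:lower}), the mean of $D_T$ over the signs is at least
$c_\chi Ta^2/18\ge cT(n+T)^{-2s/d}$. The last claim follows by taking $T=n+1$.
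\end{proof}

%**********************************************************
\section{Results and discussion}
%**********************************************************
In the steady states of Theorems~\ref{th:linear} and \ref{th:main}, the moving
teacher stays far from the true teacher. Each level of the stack has
$\E\|B_j-A\|^2=\eta N$ at all times. Nevertheless every student, of any
structure and with any learning rule, has exactly the learning curve that it
would have under the true teacher. The reason is that the weights act as a
queue. A label deposits information in them and an answer withdraws it. The
update removes precisely the correlation between the weights and the answer
just given, so the past answers say nothing about the present error.

This can be checked against the order parameters of \cite{MO}. Substituting
$\sigma_B^2=(1-\eta_B)\sigma_A^2$ in their solution and letting $t\to\infty$
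gives, in their notation,
\[
l_B^2=1+\eta_B\sigma_A^2,\qquad r_{BJ}=1,\qquad
l_J^2=1+\frac{\eta_J(\sigma_A^2+\sigma_J^2)}{2-\eta_J}.
\]
Since $r_B=r_J=1$, the second equation says that $B-A$ and $J-A$ are
orthogonal. The third is the value for a student $J$ that is taught by the true
teacher directly.

The steady law depends on $A$, so it is the bounds from an uninformed start
that describe actual algorithms. They resemble Novikoff's perceptron
convergence theorem \cite{Novikoff}, which bounds the mistakes on separable data
by a squared norm in any dimension. With noisy labels the forecasting error is
unbounded, but $D_T$ is still controlled by $\|A\|^2$, exactly in the linear
case and up to a logarithm in general. Guarantees for students transfer as
well. For any event $\mathcal E$ with $0<P_T(\mathcal E)<1$, such as the failure
of a given student, data processing gives
\[
Q_T(\mathcal E)\le\frac{D_T+\ln2}{\ln(1/P_T(\mathcal E))}.
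\]

The inputs may depend on the earlier answers. The results therefore cover a
learner that acts in an environment and is told an expert's action afterwards,
as in interactive imitation learning \cite{RGB}. If the expert is $p_A$ and
$\|A-A_0\|=\delta$, the whole trajectory of the stack is within
$0.52\,\delta\sqrt{\ln(4T)}$ of the expert's in total variation. This stays small
for a time exponential in $1/\delta^2$. For comparison, the divergence of the
frozen machine $p_{A_0}$ on independent, identically distributed inputs is
proportional to $T$.

Balance also passes through generations. Let $k$ moving teachers of the type in
Theorem~\ref{th:linear} or \ref{th:main}(a) receive the same inputs. The first
learns from the true teacher, and each of the others uses the answer of its
predecessor as its label. Applying the balance condition $k$ times shows that
the chain, with the last answer as its output, is balanced at the product law.
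In the steady state the $k$th generation is thus as faithful as the first. From
independent uninformed starts the initial divergences add, so the bounds of
Theorems~\ref{th:linear} and \ref{th:main}(b) are multiplied by $k$.

The results have limits. The labels must be hidden from the student. If they
were added to the transcript, the chain rule would turn the divergence into the
sum in Theorem~\ref{th:lower}(b). The true teacher must be noisy, and must lie
in or near a known class. The nonlinear moving teachers are designed for the
purpose, and nothing is claimed about the deterministic perceptron of
\cite{UMO}. Theorem~\ref{th:forever} uses a batch estimator whenever a level is
created, and we make no claim about its running time. Its threshold agrees, for
$d=1$, with the known threshold for the asymptotic equivalence of regression
and white noise \cite{BL,BZ}. Whether the factor $\ln(4T)$ in
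Eq.~(\ref{eq:main}) can be removed for arbitrary inputs remains open.

%**********************************************************
\section{Conclusion}
%**********************************************************
We have compared the answers of a moving teacher, given before the hidden
labels arrive, with those of a noisy true teacher. For every conditional
exponential family with bounded features there is a moving teacher whose steady
answers have exactly the true joint law. From an uninformed start its total
divergence is $O(\|A\|^2\ln T)$ in any dimension, although forecasting can cost
order $\sqrt T$. For analytic classes with independent, identically distributed
inputs, a finite warm-up makes the entire infinite sequence arbitrarily close
to a true one. For H\"older classes with uniform inputs, this is possible in
divergence exactly when $s>d/2$.

\begin{thebibliography}{99}
\bibitem{MO} S. Miyoshi and M. Okada, Analysis of on-line learning when a moving
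teacher goes around a true teacher, arXiv:physics/0509050 (2005).
\bibitem{UMO} M. Urakami, S. Miyoshi and M. Okada, Statistical mechanics of
on-line learning when a moving teacher goes around an unlearnable true teacher,
arXiv:cs/0612117 (2006).
\bibitem{WCMM} D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli, Improved scaling
laws via weak-to-strong generalization in random feature ridge regression,
arXiv:2603.05691 (2026).
\bibitem{Rissanen} J. Rissanen, Stochastic complexity and modeling,
Ann. Statist. 14 (1986) 1080.
\bibitem{Welling} M. Welling, Herding dynamical weights to learn, Proc. ICML
(2009).
\bibitem{AJT} A. N. Angelopoulos, M. I. Jordan and R. J. Tibshirani, Gradient
equilibrium in online learning: theory and applications, arXiv:2501.08330
(2025).
\bibitem{BB} D. Babichev and F. Bach, Constant step size stochastic gradient
descent for probabilistic modeling, arXiv:1804.05567 (2018).
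\bibitem{DKRRY} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum and G. Yona,
Outcome indistinguishability, Proc. STOC (2021).
\bibitem{FP} G. Farina and J. C. Perdomo, Defensive generation,
arXiv:2602.21390 (2026).
\bibitem{AGSV} B. Axelrod, S. Garg, V. Sharan and G. Valiant, Sample
amplification: increasing dataset size even when learning is impossible,
Proc. ICML (2020).
\bibitem{CMM} Z. Chen, S. Mou and S. T. Maguluri, Stationary behavior of constant
stepsize SGD type algorithms: an asymptotic characterization, arXiv:2111.06328
(2021).
\bibitem{Burke} P. J. Burke, The output of a queuing system, Oper. Res. 4 (1956)
699.
\bibitem{Kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}
(Wiley, 1979).
\bibitem{MG} D. J. Murdoch and P. J. Green, Exact sampling from a continuous
state space, Scand. J. Statist. 25 (1998) 483.
\bibitem{PW} J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov
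chains and applications to statistical mechanics, Random Structures Algorithms
9 (1996) 223.
\bibitem{Stefanski} L. A. Stefanski, Unbiased estimation of a nonlinear function
of a normal mean with application to measurement error models, Comm. Statist.
Theory Methods 18 (1989) 4335.
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets,
Publ. Math. IH\'ES 67 (1988) 5.
\bibitem{Novikoff} A. B. J. Novikoff, On convergence proofs on perceptrons,
Proc. Symp. Mathematical Theory of Automata 12 (1962) 615.
\bibitem{RGB} S. Ross, G. J. Gordon and J. A. Bagnell, A reduction of imitation
learning and structured prediction to no-regret online learning, Proc. AISTATS
(2011).
\bibitem{BL} L. D. Brown and M. G. Low, Asymptotic equivalence of nonparametric
regression and white noise, Ann. Statist. 24 (1996) 2384.
\bibitem{BZ} L. D. Brown and C.-H. Zhang, Asymptotic nonequivalence of
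nonparametric experiments when the smoothness index is $1/2$, Ann. Statist. 26
(1998) 279.
\end{thebibliography}

\end{document}
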